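\documentclass[a4paper,10pt,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{{\rm E}}
\newcommand{\dv}{{\rm div}}
\newcommand{\tv}{{\boldsymbol\theta}}
\newcommand{\lv}{{\boldsymbol\ell}}
\newcommand{\av}{{\bf a}}
\newcommand{\bv}{{\bf b}}
\newcommand{\dd}{{\bf d}}
\newcommand{\rv}{{\bf r}}
\newcommand{\sv}{{\bf s}}
\newcommand{\uv}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\xv}{{\bf x}}
\newcommand{\Am}{{\bf A}}
\newcommand{\Dm}{{\bf D}}
\newcommand{\Fm}{{\bf F}}
\newcommand{\Jm}{{\bf J}}
\newcommand{\Km}{{\bf K}}
\newcommand{\Wm}{{\bf W}}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemm}[Thm]{Lemma}

\title{A One-Identity Proof of the Asymptotically Tight Bayesian Cram\'er-Rao Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian Cram\'er-Rao bound (BCRB) is a standard benchmark for mean-squared error, but it can remain loose however many observations are collected. Aharon and Tabrikian addressed this by expressing a weighted BCRB (WBCRB) through the Fisher information and choosing a particular weight, which gives their asymptotically tight BCRB (AT-BCRB). This paper derives these bounds, for scalar and vector parameters, from one pointwise identity and one integration by parts. The idea is to subtract the divergence of the weight from the estimation error before integrating. The three scalar forms of the WBCRB correspond to three choices of a free function in the identity, and the matrix form requires no entrywise calculation. Only one of the original boundary conditions is used. We also give a necessary and sufficient condition for the AT-BCRB to approach the expected Cram\'er-Rao bound (ECRB). The original argument uses this condition tacitly, and an example shows that it can fail.
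\end{abstract}

\section{Introduction}
Lower bounds on the mean-squared error (MSE) indicate how much an estimator can still be improved. For a random parameter, the usual choice is the Bayesian Cram\'er-Rao bound (BCRB) \cite{VT}. It inverts the average Fisher information, whereas efficient estimators approach the average of the inverse information, called the expected CRB (ECRB). The two differ whenever the information varies with the parameter.

Weighting the score closes this gap. Borovkov and Sakhanenko \cite{BS} used the inverse Fisher information as a weight. General weights were studied by Bobrovsky, Mayer-Wolf, and Zakai \cite{BMZ} and by Gill and Levit \cite{GL}, and were optimized by Tsang \cite{Tsang} and, for minimax problems, by Young \cite{Young}. Aharon and Tabrikian \cite{AT} wrote the weighted BCRB (WBCRB) in terms of the sum $\Jm_{DP}(\tv)$ of the data and prior information \cite[Prop.~2, Thm.~8]{AT}. The weight $\Jm_{DP}^{-1}$ then gives their main result, the asymptotically tight BCRB (AT-BCRB) \cite[Thm.~5 and Sec.~IV]{AT}.

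The derivation in \cite{AT} combines the covariance inequality with three integrations over the parameter, each with its own boundary condition. It is then repeated entry by entry for vectors. The shortest alternative known to us starts from the Gill--Levit inequality, which takes one integration by parts and the Cauchy-Schwarz inequality \cite[Prop.~2]{Tsang}. The denominator must then be expanded and integrated by parts again, with a new boundary term, to reach the formula of \cite{AT}.

Here that formula is obtained directly, by expanding one square and integrating once. The tools are classical. Integration by parts against a density is familiar from Stein's identity \cite{Stein} and score matching \cite{Hyv}. Its use with a freely chosen field is a standard route to Hardy inequalities \cite{Mit}. Removing boundary conditions by truncation follows Gassiat and Stoltz \cite{GS}. What we add is the choice of test function, and its consequences:
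\begin{itemize}
\item One identity yields all forms of the WBCRB in \cite{AT}, and hence the scalar and matrix AT-BCRB.
\item The boundary conditions C2--C4, C7, and C8 of \cite{AT} are not needed when the terms of the bounds are integrable.
\item Convergence of the AT-BCRB to the ECRB is characterized exactly, in every dimension.
\end{itemize}

Our notation is as follows. The parameter $\tv$ lies in an open set $\Omega\subseteq\mathbb R^M$, whose boundary $\partial\Omega$ consists of finite points only. The observation is $\xv$, and $\hat\tv(\xv)$ is an estimator. The joint density $f=f_{\xv|\tv}f_\tv$ and the prior density $f_\tv>0$ are differentiable in $\tv$. Primes, $\partial_n$, $\nabla$, and $\dv$ act on the parameter, and gradients are columns. We write $\sv=\nabla\log f$ and $\lv=\nabla\log f_\tv$. Where $f=0$ we set $\sv={\bf 0}$; such points are minima of $f$, so $\nabla f=\sv f$ everywhere. Integrability of a random quantity refers to the joint distribution. Boldface is dropped when $M=1$.

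Section \ref{sec:back} recalls the bounds and explains the idea. Section \ref{sec:proof} proves the identity and the scalar bounds, and Section \ref{sec:vec} treats vector parameters and asymptotic tightness. Examples follow in Section \ref{sec:ex} and closing remarks in Section \ref{sec:conc}.

\section{Background and Motivation}
\label{sec:back}
\subsection{The Bounds and Their Conditions}
Let $\Wm(\tv)$ be a differentiable, symmetric, positive-definite weight, denoted by $w$ when $M=1$. We keep two conditions from \cite{AT}, where they are called C1/C6 and C5/C9:
\begin{itemize}
\item[R1)] For almost every $\xv$, $\Wm f\to{\bf 0}$ at each point of $\partial\Omega$.
\item[R2)] $\E[\nabla\log f_{\xv|\tv}\,|\,\tv]={\bf 0}$.
\end{itemize}
If $\Jm_D(\tv)$ is the conditional Fisher information, R2 gives
\begin{equation}
\label{moments}
\E[\sv|\tv]=\lv,\qquad \E[\sv\sv^T|\tv]=\Jm_D+\lv\lv^T\triangleq\Jm_{DP}.
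\end{equation}
For $M=1$, put $\psi=ws+w'=w\,(\log(fw))'$. The WBCRB is $\E^2[w]/Q$, and \cite{AT} gives three expressions for $Q$:
\begin{align}
Q_1&=\E[\psi^2],\qquad Q_2=-\E[w\psi'],\nonumber\\
Q_3&=\E[w^2J_{DP}]-\E[(w')^2+2ww''].\label{Qs}
\end{align}
The AT-BCRB is the third form with $w=J_{DP}^{-1}$.

\subsection{Choice of the Test Function}
Set integrability aside for a moment. For any $g(\xv,\theta)$, integration by parts gives $\E[gws]=-\E[(gw)']$, and therefore
\[
0\le\E[(g-ws)^2]=\E\big[w^2s^2+(g+w')^2-(w')^2+2wg'\big].
\]
The MSE appears on the right if $g+w'$ is a multiple of the error. Taking $g=a(\hat\theta-\theta)-w'$, so that $g'=-a-w''$, we get
\[
0\le a^2\,MSE(\hat\theta)-2a\,\E[w]+Q_3\qquad\text{for all }a\in\mathbb R.
\]
This is already the bound in its final form. The next section makes this computation rigorous, in any dimension.

\section{The Proposed Proof}
\label{sec:proof}
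\subsection{The Identity}
For a differentiable field $\vv:\Omega\to\mathbb R^M$ and a function $g(\xv,\tv)$ differentiable in $\tv$, define
\begin{equation}
\psi=\vv^T\sv+\dv\,\vv,\qquad Tg=g\psi+\vv^T\nabla g.
\end{equation}
By the product rule, $f\,Tg=\dv(g\vv f)$. The following lemma is thus a form of the divergence theorem; its short proof is given in the Appendix.

\begin{Lemm}[Integration by parts]
\label{ibp}
Suppose that, for almost every $\xv$, $\vv f\to{\bf 0}$ at each point of $\partial\Omega$. If $\vv$, $\psi$, $g\psi$, and $\vv^T\nabla g$ are integrable, then $\E[Tg]=0$.
\end{Lemm}

For $M>1$, both $\psi=\sum_n(v_ns_n+\partial_nv_n)$ and $\vv^T\nabla g=\sum_nv_n\partial_ng$ are sums over coordinates. We understand their integrability for each $n$ separately, which is how such sums are integrated in \cite{AT}. The Appendix shows that this convention is unnecessary when the domain and the functions are locally Lipschitz.

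\begin{Lemm}[Main identity]
\label{ident}
Let $\av\in\mathbb R^M$ and $e=\av^T(\hat\tv-\tv)$. For $h(\xv,\tv)$ differentiable in $\tv$, set
\begin{equation}
\label{q}
q_h=(\psi-h)^2-h^2-2\vv^T\nabla h.
\end{equation}
Suppose that $\vv$ meets the boundary condition of Lemma \ref{ibp}, and that $e^2$, $\psi^2$, $h^2$, $\vv$, $\psi$, and $\vv^T\nabla h$ are integrable. Then
\begin{equation}
\label{main}
\E[(e-\psi)^2]=\E[e^2]-2\av^T\E[\vv]+\E[q_h].
\end{equation}
In particular $\E[q_h]=\E[\psi^2]$, which is positive if $\E[\vv]\ne{\bf 0}$.
\end{Lemm}
\begin{proof}
Since $\nabla e=-\av$, we have $T(e-h)=(e-h)\psi-\av^T\vv-\vv^T\nabla h$. Hence, pointwise,
\begin{equation}
\label{point}
\boxed{(e-\psi)^2+2\,T(e-h)=e^2-2\av^T\vv+q_h.}
\end{equation}
Take expectations and apply Lemma \ref{ibp} to get (\ref{main}). The case $\av={\bf 0}$ gives $\E[q_h]=\E[\psi^2]$. If $\psi=0$ almost surely, then $\E[v_n]=\E[T\theta_n]=0$ for all $n$.
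\end{proof}

With $h=0$, this is the classical argument of \cite{BMZ,GL} written as a completed square. The free function $h$ is what makes further integrations unnecessary.

\subsection{Weighted BCRB and AT-BCRB}
\begin{Thm}[Scalar bounds]
\label{scalar}
Let $M=1$, assume R1, and let $\E[w]$ and $Q_1$ be finite. Then every estimator satisfies
\begin{equation}
\label{wb}
MSE(\hat\theta)\ge\E^2[w]/Q_1.
\end{equation}
Moreover, $Q_2=Q_1$ and, under R2, $Q_3=Q_1$, in each case provided that the derivatives and expectations defining it in (\ref{Qs}) exist and are finite. For $w=J_{DP}^{-1}$, the third form reads
\begin{equation}
\label{at}
MSE(\hat\theta)\ge\frac{\E[J_{DP}^{-1}]}{1+\rho},\qquad
\rho=\frac{\E[(w')^2-(w^2)'']}{\E[w]}.
\end{equation}
\end{Thm}
\begin{proof}
Take $v=w$. From (\ref{q}),
\[
q_0=\psi^2,\quad q_{\psi/2}=-w\psi',\quad
q_{w'}=w^2s^2-(w')^2-2ww''.
\]
By (\ref{moments}), their means are $Q_1$, $Q_2$, and $Q_3$. In the last case $w'=\psi-ws$ is square integrable, so $ww''$ is integrable too. Lemma \ref{ident} shows that the means have a common value $Q>0$. If the MSE is finite, it also gives
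\[
0\le a^2MSE(\hat\theta)-2a\,\E[w]+Q,
\]
and $a=Q/\E[w]$ yields (\ref{wb}). Finally, $w=J_{DP}^{-1}$ gives $Q_3=(1+\rho)\E[w]$.
\end{proof}

This contains Theorem~1, Proposition~2, and Theorem~5 of \cite{AT}. Nothing is lost by assuming $Q_1<\infty$. Indeed, (\ref{point}) with $a=0$ reads $\psi^2f=q_hf+2(hwf)'$, and the additional conditions of \cite{AT} make $hwf$ vanish at the endpoints. Under those conditions, $Q_1$ is finite whenever $Q_2$ or $Q_3$ is.

\section{Extension to Vector Parameters}
\label{sec:vec}
\subsection{The Matrix Bound}
Let $\dd=\dv\,\Wm$, that is, $d_m=\sum_n\partial_nW_{mn}$. We assume that $\dd$ is differentiable, since the bound involves its Jacobian matrix $\Dm$.

\begin{Thm}[Matrix bounds]
\label{vector}
Assume R1 and R2. Let $\Am=\E[\Wm]$ and
\begin{equation}
\label{F}
\Fm=\E\big[\Wm\Jm_{DP}\Wm-\dd\dd^T-\Wm\Dm^T-\Dm\Wm\big],
\end{equation}
with all terms integrable.\footnote{Under the convention following Lemma \ref{ibp}, this includes $W_{mn}s_n+\partial_nW_{mn}$ and $W_{mn}\partial_nd_i$. Their expectations occur individually in the proof of \cite[Thm.~8]{AT}.} Then $\Fm\succ{\bf 0}$, and every estimator satisfies
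\begin{equation}
\label{mb}
{\bf MSE}(\hat\tv)\succeq\Am\Fm^{-1}\Am.
\end{equation}
For $\Wm=\Jm_{DP}^{-1}$, the right side is the matrix ${\bf ATBCRB}$.
\end{Thm}
\begin{proof}
For $\bv\in\mathbb R^M$, take $\vv=\Wm\bv$ and $h=\dv\,\vv=\bv^T\dd$. Then $\psi-h=\bv^T\Wm\sv$ and $h$ are square integrable, and
\[
q_h=(\bv^T\Wm\sv)^2-(\bv^T\dd)^2-2\bv^T\Wm\Dm^T\bv.
\]
By (\ref{moments}), $\E[q_h]=\bv^T\Fm\bv$. Since $\Am\succ{\bf 0}$, Lemma \ref{ident} gives $\Fm\succ{\bf 0}$ and, for every $\av$ with $\E[e^2]<\infty$,
\[
0\le\E[(e-\psi)^2]=\E[e^2]-2\av^T\Am\bv+\bv^T\Fm\bv.
\]
Choosing $\bv=\Fm^{-1}\Am\av$ gives $\E[e^2]\ge\av^T\Am\Fm^{-1}\Am\av$.
\end{proof}

This contains Theorem~8 of \cite{AT}. Keeping the square in the last step also identifies the gap. If the MSE is finite, it equals $\Am\Fm^{-1}\Am+\E[\rv\rv^T]$, where
\[
\rv=\hat\tv-\tv-\Am\Fm^{-1}(\Wm\sv+\dd).
\]
Thus the bound is attained exactly when $\rv={\bf 0}$ almost surely.

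\subsection{Asymptotic Tightness}
For $N$ conditionally independent and identically distributed observations, $\Jm_D=N\Jm_1$. Suppose that $\Jm_1\succ{\bf 0}$ and that $\Km=\E[\Jm_1^{-1}]$ is finite, so that ${\bf ECRB}=\Km/N$ is defined.

\begin{Prop}[AT-BCRB and ECRB]
\label{tight}
Let $\Wm=\Jm_{DP}^{-1}$ satisfy the assumptions of Theorem \ref{vector} for all large $N$. Then, as $N\to\infty$,
\begin{equation}
\label{crit}
N\,{\bf ATBCRB}\to\Km\quad\Longleftrightarrow\quad N\,\E\|\dd\|^2\to0.
\end{equation}
\end{Prop}
\begin{proof}
We have ${\bf 0}\preceq N\Wm\lv\lv^T\Wm\preceq N\Wm\preceq\Jm_1^{-1}$. Pointwise, $N\Wm\to\Jm_1^{-1}$ and $N\Wm\lv\lv^T\Wm\to{\bf 0}$. Dominated convergence gives $N\Am\to\Km$ and $N\E\|\Wm\lv\|^2\to0$. By Lemma \ref{ident}, $\Fm$ is the second-moment matrix of $\Wm\sv+\dd$, so (\ref{moments}) yields
\begin{equation}
\label{NF}
\Fm=\Am-\E[\Wm\lv\lv^T\Wm]+\E[(\dd+\Wm\lv)(\dd+\Wm\lv)^T].
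\end{equation}
Hence $N\Fm\to\Km$ if and only if $N\E\|\dd\|^2\to0$. Finally, $N\,{\bf ATBCRB}=(N\Am)(N\Fm)^{-1}(N\Am)$ tends to $\Km$ if and only if $N\Fm$ does.
\end{proof}

Proposition~6 of \cite{AT} asserts the scalar limit without the condition in (\ref{crit}). Its proof treats the derivatives of $w$ as $O(1/N)$ inside expectations. This amounts to $\E[(w')^2]=O(N^{-2})$, which implies the condition. Since (\ref{crit}) is an equivalence, no weaker condition suffices.

The condition is easy to check when $M=1$. With $L=\ell^2$, we have $|w'|/w\le|J_1'|/J_1+|L'|/(J_1+L)$, and so
\begin{equation}
\label{env}
N(w')^2\le\frac{1}{J_1(J_1+L)}\left(\frac{|J_1'|}{J_1}+\frac{|L'|}{J_1+L}\right)^2.
\end{equation}
The left side tends to zero pointwise. It therefore suffices that the right side, which does not depend on $N$, be integrable.

When (\ref{crit}) holds, every estimator with $N\,{\bf MSE}\to\Km$ attains the AT-BCRB asymptotically. That the maximum likelihood (ML) and maximum {\it a-posteriori} estimators have this limit in regular models is a separate fact. It is quoted from earlier work in \cite[Sec.~II]{AT}, and we do not reprove it.

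\section{Examples}
\label{sec:ex}
\subsection{Variance Estimation}
As in \cite{AT}, let $x_n|\theta\sim\mathcal N(0,\theta)$, with a ${\rm Beta}(\alpha,\alpha)$ prior and $\alpha>2$. With $t=\theta(1-\theta)$, we have $J_1=1/(2\theta^2)$, $L=(\alpha-1)^2(1-2\theta)^2/t^2$, and
\[
w=\frac{t^2}{N(1-\theta)^2/2+(\alpha-1)^2(1-2\theta)^2}.
\]
This weight is smooth on $[0,1]$ and R1 holds, so (\ref{at}) applies. Furthermore, $J_1+L$ is of exact order $t^{-2}$, $|J_1'|/J_1\le2/t$, and $L'=O(t^{-3})$. The right side of (\ref{env}) is thus bounded, and $ATBCRB/ECRB\to1$.

\subsection{Uniform Prior}
Condition R1 is not repeated in the statement of \cite[Thm.~5]{AT}, but its proof uses it, and it cannot be dropped. Let $\theta$ be uniform on $(0,1)$ and $x|\theta\sim\mathcal N(\theta,1)$. Then $J_{DP}=1$ and the bound in (\ref{at}) equals $1$, while $\hat\theta=1/2$ has MSE $1/12$.

\subsection{Oscillating Fisher Information}
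The condition in (\ref{crit}) does not follow from the hypotheses stated in \cite{AT}. Let $\theta\sim\mathcal N(0,1)$ and $x_n|\theta\sim\mathcal N(m(\theta),1)$, where
\[
m'=\sqrt{J_1},\qquad J_1=2+\sin\phi,\qquad\phi(\theta)=e^{\theta^2/4}.
\]
Then $w=(NJ_1+\theta^2)^{-1}$ and
\[
(J_1')^2f_\theta=\frac{\theta^2\cos^2\phi}{4\sqrt{2\pi}},\qquad |J_1''|f_\theta=O(1+\theta^2).
\]
For fixed $N$, both $(w')^2f_\theta$ and $ww''f_\theta$ are $O(\theta^{-4})$ at infinity, so all required expectations are finite. Also, $wf$, $\theta wf$, $(w^2)'f$, and $w^2f'$ vanish at infinity and R2 holds. These are conditions C1--C5 of \cite{AT}.

On $I=[\sqrt N,2\sqrt N]$ we have $w\ge1/(7N)$. Since $\phi'$ increases to infinity, the second mean value theorem gives $\int_I\cos2\phi\,d\theta\to0$. Thus $\int_I(J_1')^2f_\theta\,d\theta$ is of exact order $N^{3/2}$. Using $w'=-w^2(NJ_1'+2\theta)$ and $(y+z)^2\ge y^2/2-z^2$,
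\[
N\E[(w')^2]\ge\frac{N}{(7N)^4}\left(\frac{N^2}{2}\int_I(J_1')^2f_\theta\,d\theta-4\right)\to\infty.
\]
By (\ref{NF}), $NF\to\infty$, and hence $ATBCRB/ECRB\to0$.

The ECRB is nevertheless attained here. The ML estimator is $m^{-1}(m(\theta)+Z/\sqrt N)$, with $Z$ standard normal and independent of $\theta$. Its error multiplied by $\sqrt N$ is bounded by $|Z|$ and tends to $Z/m'(\theta)$, so $N\cdot MSE\to\E[J_1^{-1}]$.

\section{Conclusion}
\label{sec:conc}
The scalar and matrix WBCRB and AT-BCRB all follow by averaging the identity (\ref{point}). Subtracting the divergence of the weight from the error produces the numerator and the final denominator in the same integration by parts, so a single boundary condition suffices. The resulting AT-BCRB approaches the ECRB precisely when that divergence has mean square $o(1/N)$.

\appendix[Proof of Lemma \ref{ibp}]
First let $g$ be bounded, and put $\uv=g\vv f$. Both $u_n$ and $\partial_nu_n$ have absolutely convergent integrals over $(\xv,\tv)$. By Fubini's theorem, the same is true on almost every line parallel to the $n$th axis, for almost every $\xv$. Such a line meets $\Omega$ in countably many open intervals.

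An everywhere differentiable function with integrable derivative is the integral of that derivative \cite[Thm.~7.21]{Rudin}. On each interval, therefore, $u_n$ has limits at both ends, and $\int\partial_nu_n\,d\theta_n$ is their difference. The limit is zero at a finite end by the boundary condition, and at an infinite end because $u_n$ is integrable. Summing over the intervals, integrating over the remaining variables, and summing over $n$ gives $\E[Tg]=0$.

For general $g$, apply this to $k\sin(g/k)$:
\[
\E\big[k\sin(g/k)\,\psi+\cos(g/k)\,\vv^T\nabla g\big]=0.
\]
The integrand is bounded by $|g\psi|+|\vv^T\nabla g|$ and tends to $Tg$ as $k\to\infty$. Dominated convergence completes the proof. \hfill$\square$

{\it Remark.} Suppose that $\Omega$ has a locally Lipschitz boundary, as does any convex domain, and that $f$, $\vv$, and $g$ are locally Lipschitz in $\tv$. Then integrability of the full sums is enough. For bounded $g$ and almost every $\xv$, both $\uv$ and $\dv\,\uv$ are integrable on $\Omega$. Let $\delta$ be the distance to $\partial\Omega$, and set
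\[
\chi=\min\{1,(\delta/\epsilon-1)_+\}\,\min\{1,(2-\|\tv\|/R)_+\}.
\]
The layer $S=\{\tv\in\Omega:\delta\le2\epsilon,\ \|\tv\|\le2R\}$ has volume at most $C_R\epsilon$, so
\[
\Big|\int\chi\,\dv\,\uv\Big|=\Big|\int\uv^T\nabla\chi\Big|
\le C_R\sup_S\|\uv\|+\frac1R\int\|\uv\|.
\]
The supremum tends to zero with $\epsilon$, by the boundary condition and compactness. Letting $\epsilon\to0$ and then $R\to\infty$ gives $\int\dv\,\uv=0$. Unbounded $g$ is handled as before.

\end{document}
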